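# The Complexity of Minimal Hyperplane Arrangements Separating a Given Vertex Class in an n-Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of determining, from the complete truth table of a Boolean function, how many hidden units a network with one hidden layer needs to realize it. If the output weights are ±1, or polynomially bounded, we prove that this number is NP-hard to approximate within any constant factor. The hidden weights are arbitrary, the units may be binary or sigmoidal, and the reduction is deterministic. In particular, the minimum circuit size problem for a majority of threshold gates is NP-complete. For unrestricted output weights we reduce satisfiability of $M$ clauses to the question whether two hidden units suffice for a function of $O(\sqrt{M\log M})$ inputs.

**Keywords:** feedforward networks, hypercube, hyperplane arrangements, threshold circuits, minimum circuit size problem, set cover

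## 1 Introduction

A feedforward network with one hidden layer of binary neurons can realize any Boolean function, and the first question in designing it is how many hidden units to use. Wenzel, Ay and Pasemann [19] formulate this geometrically. A classification problem is a set $C$ of vertices of the $n$-cube, a hidden unit is a hyperplane, and $h(C)$ is the least number of hyperplanes needed. They show that the maximum of $h(C)$ lies between $2^{n/2}-n^2/2$ and $3\cdot 2^n/(n+2)$. A recent theorem of Johnston [13], combined with [19, Proposition 3.8], improves the upper bound to $O(2^n/n^2)$, which is the order given by counting.

The worst case says little about a given problem. In their conclusions, the authors of [19] propose to sort problems by the value of $h(C)$, and they suspect that finding the class of a given problem is difficult. This is the question treated here.

Our input is the *complete* table of $2^n$ values, so polynomial time means time $2^{O(n)}$. The classical hardness results for small networks do not apply to this input. They concern a list of examples, outside of which the network may behave arbitrarily [3], [5], or a function given by a short formula [8]. With a complete table one obtains a minimum circuit size problem [14]. Such problems are known to be NP-hard for disjunctive normal forms (Masek; see [1]), for OR-AND-MOD circuits [11] and, under randomized quasipolynomial reductions, for AND/OR formulas of constant depth [12]. For general circuits there are results for partial functions [9] and conditional results [10]. We know of no earlier NP-hardness result for two layers of threshold gates and total functions.

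The difficulty is cancellation. A term of a disjunctive normal form lies inside $C$, whereas a hidden unit may cut the cube anywhere and be corrected by other units. We construct exponentially many tests such that any one hidden unit contributes almost nothing to them in total, apart from the tests in a few prescribed groups.

In section 2 we fix the model. In section 3 we encode a set cover instance as a vertex class. In section 4 we show that, for polynomially bounded output weights, the least number of hidden units equals the cover number up to a constant factor. Hence it is NP-hard to approximate within any constant factor (Theorem 4.4). In section 5 all weights are unrestricted. There we show that deciding $h(C)\le 2$ in time $2^{O(n^{2-\varepsilon})}$ would lower the exponent of 3-SAT by a power (Theorem 5.4). Exhaustive search takes time $2^{O(n^2)}$.

Several ideas are borrowed. Set cover is also the starting point of [1] and [11], and [11] encodes it by affine subspaces and pseudorandom vectors. Testing a network one unit at a time is the discriminator method of [6]. Adding frequencies at which a characteristic function is large goes back to Halász [7].

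## 2 Problem Formulation and Elementary Results

**Conventions:** We take $W_n=\{0,1\}^n$ as the vertex set of the $n$-cube and write $\chi(t)=e^{2\pi i t}$. For $\alpha\in\mathbb R^m$, $\|\alpha\|$ is the Euclidean distance from $\alpha$ to $\mathbb Z^m$. For a residue $\varphi$ modulo $Q$, $|\varphi|$ is the least absolute value of a representative. NP-hardness refers to deterministic polynomial time many-one reductions.

**Definition 2.1** A *unit* is a function $u(z)=\sigma(\langle v,z\rangle)$ on $W_n$, where $v\in\mathbb R^n$ and $\sigma:\mathbb R\to[0,1]$ is nondecreasing. The transfer function $\sigma$ includes the bias and may vary from unit to unit. The unit is *binary* if its values are 0 and 1. An *$l$-network* is a function
$$F=\theta+c_1u_1+\dots+c_lu_l$$
with units $u_i$ and real numbers $\theta,c_i$. It *separates* $C\subseteq W_n$ if $F\ge1$ on $C$ and $F\le0$ on $W_n\setminus C$.

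**Definition 2.2** Let $c\ge1$ be an integer. The least $l$ for which some $l$-network separates $C$ is denoted by

- $h(C)$, if the units are binary and the $c_i$ are arbitrary;
- $h^{\pm}(C)$, if the units are binary and all $c_i=\pm1$;
- $h^{(c)}(C)$, if the units are arbitrary and all $|c_i|\le n^c$.

**Remarks:**

(i) Since the output can be rescaled, $h(C)$ is the number defined in [19].

(ii) Replacing $u_i$ by $1-u_i$ where necessary, one sees that $h^\pm(C)$ is the least number of threshold gates from which an unweighted vote, with some quorum, computes $C$.

(iii) We have $h^{(c)}(C)\le h^\pm(C)$. The least width with binary units and integer output weights bounded by $n^c$ lies between these numbers. For $n\geq2$, so does the least width with transfer function $(1+\tanh)/2$ and $|c_i|\le n^c$. To see this, replace binary units by steep sigmoids and $F$ by $2F-\frac12$.

**Definition 2.3** A *section* is the set of solutions in $W_n$ of a system of real affine equations.

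A generic linear combination of the equations is a single affine function $E$ whose zero set in $W_n$ is the section. The next lemma is [19, Proposition 3.8], with the output weights recorded.

**Lemma 2.4** *If $C$ is a union of $k$ sections, then $h^\pm(C)\le2k$.*

**Proof.** For small $\varepsilon>0$ the indicator function of a section is $[E>-\varepsilon]-[E>\varepsilon]$. Add these functions. □

**Lemma 2.5** *Put $J=2n\cdot n!+1$. Every unit has an expansion*
$$u(z)=\sum_{|\xi|<J/2}\hat\sigma(\xi)\,\chi\big(\xi\langle v,z\rangle/J\big),\qquad |\hat\sigma(\xi)|\le\frac1{1+|\xi|},$$
*with $v\in\mathbb Z^n$, where $\xi$ runs over integers.*

**Proof.** Let $v_0$ be the weight vector of $u$. For $d\in\{0,\pm1\}^n$ impose $\langle v,d\rangle\ge1$ if $\langle v_0,d\rangle>0$, and $\langle v,d\rangle=0$ if $\langle v_0,d\rangle=0$. This polyhedron has a vertex. By Cramer's rule it therefore contains an integer vector $v$ with $|v_j|\le n!$.

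The vectors $v$ and $v_0$ order $W_n$ in the same way. So $u(z)=\sigma(\langle v,z\rangle)$ for a nondecreasing function $\sigma$ from the integers in $(-J/2,J/2)$ to $[0,1]$. Expand $\sigma$ in characters modulo $J$. Its cyclic variation is at most 2, so $|\hat\sigma(\xi)|\,|1-\chi(\xi/J)|\le2/J$. This gives $|\hat\sigma(\xi)|\le1/(2|\xi|)$ for $\xi\ne0$. Clearly $|\hat\sigma(0)|\le1$. □

## 3 Separations of Unions and Set Covers

A *set system* is a family of subsets of a finite set $X$. It is *$B$-bounded* if every set has at most $B$ elements and every element lies in at least one and at most $B$ sets. It is *sparse* if its bipartite incidence graph has no cycle of length 4 or 6. Its *cover number* $\tau$ is the least number of its sets that cover $X$.

We use the following standard consequence of the PCP theorem [2] and the parallel repetition theorem [18].

> For every $\varepsilon>0$ there are $d$ and finite alphabets $\Sigma_1,\Sigma_2$ for which the following problem is NP-hard. Given are a $d$-regular bipartite graph and a map $\pi_{uv}:\Sigma_1\to\Sigma_2$ for each edge $uv$. A labelling $a$ of the vertices satisfies $uv$ if $\pi_{uv}(a_u)=a_v$. One has to distinguish the case that some labelling satisfies all edges from the case that none satisfies more than an $\varepsilon$-fraction.

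First we recall the reduction of Lund and Yannakakis [17], in a form in which both degrees are bounded.

**Proposition 3.1** *For every $g\ge1$ there is $B$ such that it is NP-hard to distinguish $\tau\le k$ from $\tau>gk$, given $k$ and a $B$-bounded system.*

**Proof.** The elements are the pairs $(uv,Z)$ with $uv$ an edge and $Z\subseteq\Sigma_2$. Such a pair belongs to the set $(u,a)$ if $\pi_{uv}(a)\in Z$, and to the set $(v,b)$ if $b\notin Z$. Let $k$ be the number of vertices. A labelling satisfying all edges gives a cover by $k$ sets.

Conversely, a cover by at most $gk$ sets assigns a list of labels $L_w$ to each vertex $w$. By regularity, at least half of the edges satisfy $|L_u|+|L_v|\le4g$. Since $(uv,L_v)$ is covered, some $a\in L_u$ has $\pi_{uv}(a)\in L_v$. Random labels from the lists thus satisfy an expected fraction of at least $1/(8g^2)$ of the edges. Choose $\varepsilon$ smaller than this. □

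Next we remove short cycles. Doing so by replacing vertices with many copies is a known device; see [16] for constraint satisfaction problems.

**Lemma 3.2** *For every $B$ there are $q$ and $B'$ with the following property. A $B$-bounded system with cover number $\tau$ can be transformed in polynomial time into a sparse $B'$-bounded system whose cover number $\tau'$ satisfies $q\tau/2\le\tau'\le q\tau$.*

**Proof.** Put $\eta=2^{-B-1}$, $D=B/\eta$, $B'=2B^2D/\eta$ and $q=2B^2(BB')^2/\eta$. Every set $S$ gets $q$ copies $(S,i)$, initially empty.

We process the old elements one at a time. Suppose $x$ lies in $S_1,\dots,S_r$. To *choose* a tuple $(i_1,\dots,i_r)\in\{1,\dots,q\}^r$ means to create a new element lying exactly in the sets $(S_j,i_j)$. A *box* is a product $Y_1\times\dots\times Y_r$ of index sets with all $|Y_j|\ge q/2$. We shall choose at most $Dq$ tuples for $x$, so that every box contains one.

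Call a tuple *forbidden* if it uses a set that already has $B'$ elements, or two sets at distance at most 4 in the current incidence graph. The copies of one old set contain at most $BDq$ elements in total. So the first condition excludes a fraction of at most $B\cdot BD/B'=\eta/2$ of the tuples. Each set has at most $2(BB')^2$ other sets within distance 4. So the second condition excludes a fraction of at most $B^2(BB')^2/q=\eta/2$.

Every box therefore contains at least $(2^{-B}-\eta)q^r=\eta q^r$ allowed tuples. By averaging, some allowed tuple lies in at least an $\eta$-fraction of the boxes not yet met, and we choose it. There are at most $2^{Bq}$ boxes, so none remains after $Dq$ steps. Each step inspects a constant number of tuples and boxes. The resulting system is sparse and $B'$-bounded.

All copies of the sets of an old cover form a new cover, so $\tau'\le q\tau$. Conversely, given a new cover, take the old sets of which more than $q/2$ copies occur in it. If they missed some $x$, the unused indices would form a box for $x$, and the element chosen in this box would be uncovered. Hence $\tau\le2\tau'/q$. □

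**Conventions:** From here to Theorem 4.3 we fix $c$ and $B$ and put
$$R=4c+17 .$$
It is essential that $R$ does not depend on $B$. We consider a sparse $B$-bounded system on $X=\{1,\dots,N\}$. The number $N$ is sufficiently large in terms of $c$ and $B$, and constants in $O(\cdot)$ may depend on $c$ and $B$.

Call two distinct elements *adjacent* if they lie in a common set. Distances now refer to this graph, which has bounded degree. Colour $X$ greedily from a palette of constant size, at least $R+1$, so that distinct elements at distance at most $2R+2$ get different colours. Write $\gamma(x)$ for the colour of $x$.

A *block* is a set $b$ of $R+1$ colours, and $\beta$ is the number of blocks. An element $x$ *uses* $b$ if $\gamma(x)\in b$. In that case consider the connected component of $x$ in the graph induced by the elements using $b$. The least element of this component is the *label* $\lambda_b(x)$.

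**Lemma 3.3**

(i) *Adjacent elements using $b$ have the same label in $b$. At most $R+1$ elements have a given label in $b$.*

(ii) *Let a list $\Lambda_b$ of at most $R$ labels be given for each block. Then*
$$Y=\{x\in X:\ \lambda_b(x)\in\Lambda_b\text{ for every block } b\text{ used by }x\}$$
*can be covered by at most $R^3$ sets of the system.*

**Proof.** (i) The first assertion is clear. A connected set of $R+2$ elements has $R+2$ different colours, which proves the second. In particular, elements with the same label in $b$ have distance at most $R$.

(ii) Any $R+1$ elements use a common block. If they lie in $Y$, two of them have the same label there, and so have distance at most $R$. Hence $Y$ is contained in at most $R$ balls of radius $R$. Let $Y'$ be the part of $Y$ in one ball.

Suppose that $Y'$ contains $R+1$ pairwise nonadjacent elements. All elements of the concentric ball of radius $R+1$ have different colours. So the colours of our elements form a block $b$, and none of their neighbours uses $b$. They then have $R+1$ different labels in $b$, a contradiction.

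Take a maximal set $I$ of pairwise nonadjacent elements of $Y'$, so that $|I|\le R$. For $x\in I$, consider the sets through $x$ that contain a further element of $Y'$, and pick one such element from each. By sparseness these elements are distinct and pairwise nonadjacent, so there are at most $R$ of them. Thus $x$ and its neighbours in $Y'$ are covered by at most $R$ sets, and $Y'$ is covered by at most $R^2$ sets. □

We now attach a weight vector to each label. Put
$$m=\lceil10^4R\log_2N\rceil,\qquad K=\lfloor m^{1/4}\rfloor,\qquad\Delta=K!\,,$$
and choose primes $p,Q$ with
$$N^4\le p\le2N^4,\qquad 2\beta mp<Q\le4\beta mp .$$
For large $N$ we have $\Delta\le N$ and $Q\le N^5$. Call $\varphi\in\mathbb Z_Q$ *small* if $|\varphi|<Q/p$. There are $O(m)$ small residues.

**Lemma 3.4** *In time polynomial in $N$ one can construct $w_1,\dots,w_N\in\{0,\dots,p-1\}^m$ such that*
$$\Big\|\frac1Q\sum_{i=1}^s\varphi_iw_{\lambda_i}\Big\|\ge\frac{\sqrt m}{40}\tag{3.1}$$
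*whenever $s\le R+2$, the $\lambda_i$ are distinct, and the $\varphi_i\in\mathbb Z_Q$ are not all small.*

**Proof.** Adding zero coefficients, we may take $s=R+2$. There are at most $N^{6(R+2)}$ conditions. We construct one coordinate of all the vectors at a time, as the values at $1,\dots,N$ of a polynomial of degree at most $R+1$ over $\mathbb F_p$. For a given condition, let $Z$ be this coordinate of $Q^{-1}\sum\varphi_iw_{\lambda_i}$. Call the coordinate *good* for the condition if $\|Z\|\ge1/8$.

For a random polynomial the $R+2$ values involved are independent and uniform. If $\varphi_i$ is not small, summing a geometric series gives
$$|\mathbb E\,\chi(Z)|\le \frac{Q}{2p|\varphi_i|}\le\frac12 .$$
Since $0.9\cos(\pi/4)-0.1>1/2$, the coordinate is good with probability at least $1/10$.

Give each condition the weight $2^{-j}$, where $j$ is its number of good coordinates so far. Some polynomial multiplies the total weight by at most $0.95$, and we find one by trying all $p^{R+2}$ of them. After $m$ steps the total weight is at most $N^{6(R+2)}\,0.95^m\le2^{-m/25}$. So each condition has at least $m/25$ good coordinates, and (3.1) follows. □

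**Definition 3.5** The coordinates of our cube are a bit $s_\gamma$ for each colour, an address $a\in\{0,1\}^m$, and two vectors $y_b,\bar y_b\in\{0,1\}^m$ for each block. Thus $n=\Theta(m)=\Theta(\log N)$.

For $x\in X$ let $D_x\subseteq W_n$ be given by the following conditions:

- $s_\gamma=1$ exactly for $\gamma=\gamma(x)$;
- $a$ is the binary expansion $\operatorname{bin}(x)$;
- $y_b+\bar y_b=(1,\dots,1)$ if $x$ uses $b$, and $y_b=\bar y_b=0$ otherwise.

The sets $D_x$ are disjoint, and $D_x$ is freely parametrized by the vectors $y_b$ with $b\ni\gamma(x)$. On $D_x$ put
$$L_x=\sum_{b\ni\gamma(x)}\langle w_{\lambda_b(x)},y_b\rangle ,$$
and let $t_x$ be a most frequent value of $L_x$. Finally put
$$A_x=\{z\in D_x:L_x(z)=t_x\},\qquad C=\bigcup_{x\in X}A_x .\tag{3.2}$$

The table of $C$ can be computed in time polynomial in $N$.

**Proposition 3.6** *The set $C$ is a union of $\tau$ sections. In particular $h^\pm(C)\le2\tau$.*

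**Proof.** Let $S$ be a nonempty set of the system. Its elements have different colours. By Lemma 3.3 (i), those using a block $b$ have a common label $\lambda_b$. If there are none, choose $\lambda_b$ arbitrarily. Consider the equations
$$\sum_{x\in S}s_{\gamma(x)}=\sum_\gamma s_\gamma=1,\qquad a=\sum_{x\in S}s_{\gamma(x)}\operatorname{bin}(x),$$
$$y_b+\bar y_b=\Big(\sum_{\gamma\in b}s_\gamma\Big)(1,\dots,1)\ \text{ for all } b,\qquad\sum_b\langle w_{\lambda_b},y_b\rangle=\sum_{x\in S}s_{\gamma(x)}t_x .$$
The equations for the $s_\gamma$ select one $x\in S$, and the others then describe $A_x$. So $\bigcup_{x\in S}A_x$ is a section. Apply this to the sets of a minimum cover and use Lemma 2.4. □

## 4 A Lower Bound for the Number of Hidden Units

We now show that no network with polynomially bounded output weights does essentially better than Proposition 3.6. For a function $f$ on $W_n$ and $x\in X$ define
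$$T_x(f)=Q\cdot\mathbb E_{z\in D_x}\Big[f(z)\big([L_x(z)=t_x]-[L_x(z)=t_x+\Delta]\big)\Big],$$
where $z$ is uniformly distributed. The form $L_x$ takes fewer than $Q$ values, and the points of $D_x$ with $L_x=t_x+\Delta$ lie outside $C$. Hence every network $F$ separating $C$ satisfies
$$T_x(F)\ge1\qquad\text{for all }x\in X.\tag{4.1}$$

Call $\varphi\in\mathbb Z_Q$ *regular* if none of $\varphi,2\varphi,\dots,K\varphi$ is small. For $\alpha\in\mathbb R^m$ put
$$\rho(\alpha)=\big|\mathbb E_{y\in\{0,1\}^m}\,\chi(\langle\alpha,y\rangle)\big|=\prod_{j=1}^m|\cos\pi\alpha_j|\le e^{-4\|\alpha\|^2}.\tag{4.2}$$

The next lemma is the main step. A weight vector may be related to many of the $w_\lambda$, at different frequencies. However, the first $R$ of these relations force all later ones to be rare.

**Lemma 4.1** *For $\alpha\in\mathbb R^m$ and $1\le\lambda\le N$ put*
$$M_\alpha(\lambda)=\sum_{|\xi|<J/2}\frac1{1+|\xi|}\sum_{\varphi\text{ regular}}\rho\Big(\xi\alpha+\frac{\varphi w_\lambda}Q\Big).$$
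*For every $\alpha$ there is a set $\Lambda$ of at most $R$ labels with*
$$\sum_{\lambda\notin\Lambda}M_\alpha(\lambda)=O(m^{-c-1}),$$
*uniformly in $\alpha$.*

**Proof.** Note that $\log J=O(m^2)$, so $\sum_\xi(1+|\xi|)^{-1}=O(m^2)$. To a triple $(\xi,\lambda,\varphi)$ with regular $\varphi$ assign the distance $\delta=\|\xi\alpha+\varphi w_\lambda/Q\|$. We distinguish three ranges of $\delta$.

If $\delta\ge\sqrt m/80$, then (4.2) gives $\rho\le e^{-m/1600}\le N^{-9}$. There are at most $N^6$ pairs $(\lambda,\varphi)$, so these triples contribute $O(m^2N^{-3})$ in total.

Suppose two triples $(\xi,\lambda,\varphi)$ and $(\xi,\lambda',\varphi')$ both have $\delta<\sqrt m/80$. Then $\|(\varphi w_\lambda-\varphi'w_{\lambda'})/Q\|<\sqrt m/40$. By (3.1), $\lambda=\lambda'$ and $\varphi-\varphi'$ is small. So there are only $O(m)$ such triples for each $\xi$. Those among them with $\delta>m^{1/4}/m^{1/8}=m^{1/8}$ contribute $O(m^3e^{-4m^{1/4}})$ in total.

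There remain the triples with $\delta\le m^{1/8}$, which we call *resonances*. For each label occurring in a resonance, select one with least $|\xi|$. Order these labels by this value, and let $\Lambda$ consist of the first $R$ of them. If there are fewer than $R$, take all of them, and the proof is complete. Otherwise let $(\xi_i,\lambda_i,\varphi_i)$, $1\le i\le R$, be the selected resonances of the labels in $\Lambda$.

Let $Z$ be the set of all $\xi$ occurring in a resonance with a label outside $\Lambda$. For $t\ge1$ put $Z_t=Z\cap[-t,t]$. We claim that
$$|Z_t|\le3R\,t\,K^{1-R}.\tag{4.3}$$
We may assume $Z_t\ne\emptyset$. Then all $|\xi_i|\le t$ by the choice of $\Lambda$. So the integers
$$\xi+\sum_{i=1}^Rj_i\xi_i\qquad(\xi\in Z_t,\ 0\le j_i<K)$$
lie in $[-RKt,RKt]$, and it suffices to show that they are distinct.

Suppose that different pairs $(\xi,j)$ and $(\xi',j')$ give the same integer. Then $j\ne j'$. Choose resonances $(\xi,\lambda,\varphi)$ and $(\xi',\lambda',\varphi')$ with $\lambda,\lambda'\notin\Lambda$. In the corresponding combination of resonances the multiples of $\alpha$ cancel, and the triangle inequality gives
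$$\Big\|\frac1Q\Big(\varphi w_\lambda-\varphi'w_{\lambda'}+\sum_{i=1}^R(j_i-j_i')\varphi_iw_{\lambda_i}\Big)\Big\|\le(RK+2)\,m^{1/8}<\frac{\sqrt m}{40}.$$
At most $R+2$ labels occur here. If $j_i\ne j_i'$, the coefficient of $w_{\lambda_i}$ is not small, because $\varphi_i$ is regular. This contradicts (3.1) and proves (4.3).

Applying (4.3) for $t=1,2,4,\dots$ we get
$$\sum_{\xi\in Z}\frac1{1+|\xi|}=O(m^2K^{1-R}).$$
Each $\xi$ occurs in $O(m)$ resonances. So the resonances with labels outside $\Lambda$ contribute $O(m^3K^{1-R})=O(m^{-c-1})$. □

**Proposition 4.2** *For every unit $u$ there is a set $Y(u)\subseteq X$, covered by at most $R^3$ sets of the system, such that*
$$\sum_{x\notin Y(u)}|T_x(u)|=O(n^{-c-1}),$$
*uniformly in $u$.*

**Proof.** On $D_x$, both $L_x-t_x$ and $L_x-t_x-\Delta$ have absolute value less than $Q$. So their vanishing can be tested modulo $Q$, and
$$T_x(u)=\sum_{\varphi\in\mathbb Z_Q}\chi\Big(\frac{-\varphi t_x}Q\Big)\Big(1-\chi\Big(\frac{-\varphi\Delta}Q\Big)\Big)\,\mathbb E_{D_x}\Big[u\cdot\chi\Big(\frac{\varphi L_x}Q\Big)\Big].$$

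As $Q$ is prime, only $O(Km)$ residues are not regular. For such a residue, $j\varphi$ is small for some $j\le K$. Since $j$ divides $\Delta$, we get $|1-\chi(-\varphi\Delta/Q)|\le2\pi\Delta/p\le2\pi N^{-3}$. These terms contribute $O(m^2N^{-3})$.

In the other terms expand $u$ by Lemma 2.5. On $D_x$ we have
$$\langle v,z\rangle=\text{const}+\sum_{b\ni\gamma(x)}\langle v_b,y_b\rangle .$$
Here $v_b$ is the difference of the parts of $v$ belonging to $y_b$ and $\bar y_b$, so it does not depend on $x$. Each resulting expectation factors over the blocks used by $x$, and has absolute value
$$\prod_{b\ni\gamma(x)}\rho\Big(\frac{\xi v_b}J+\frac{\varphi w_{\lambda_b(x)}}Q\Big).$$
All factors are at most 1. Keeping just one, we obtain for every block $b$ used by $x$
$$|T_x(u)|\le2M_{v_b/J}(\lambda_b(x))+O(m^2N^{-3}).\tag{4.4}$$

Let $\Lambda_b$ be the list given by Lemma 4.1 for $\alpha=v_b/J$, and let $Y(u)$ be the set of Lemma 3.3 (ii). For $x\notin Y(u)$, apply (4.4) with a block in which $\lambda_b(x)\notin\Lambda_b$. By Lemma 3.3 (i), each pair $(b,\lambda)$ arises at most $R+1$ times. So the sum is at most
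$$2\beta(R+1)\cdot O(m^{-c-1})+O(m^2N^{-2})=O(n^{-c-1}).\qquad\square$$

**Theorem 4.3** *The vertex class (3.2) satisfies*
$$\frac{\tau}{3R^3}\le h^{(c)}(C)\le h^\pm(C)\le2\tau .$$

**Proof.** Only the first inequality remains to be shown. Let $F=\theta+\sum_{i=1}^lc_iu_i$ separate $C$, with $|c_i|\le n^c$. Since $\emptyset\ne C\ne W_n$, we have $l\ge1$ and $|\theta|\le ln^c$. Regard $\theta$ as the coefficient $c_0$ of the constant unit $u_0=1$.

Let $X'$ be the set of elements lying in none of $Y(u_0),\dots,Y(u_l)$. By (4.1) and Proposition 4.2,
$$|X'|\le\sum_{x\in X'}T_x(F)\le\sum_{i=0}^l|c_i|\sum_{x\notin Y(u_i)}|T_x(u_i)|\le2ln^c\cdot O(n^{-c-1})\le l .$$
Cover each $Y(u_i)$ by at most $R^3$ sets and each element of $X'$ by one set. This gives $\tau\le R^3(l+1)+l\le3R^3l$. □

Combining this with section 3, we obtain our main result.

**Theorem 4.4** *Fix integers $c,g\ge1$. Given the complete table of a set $C\subseteq W_n$ and a number $l$, it is NP-hard to distinguish*
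$$h^\pm(C)\le l\qquad\text{from}\qquad h^{(c)}(C)>g\,l .$$

**Proof.** Apply Proposition 3.1 with the gap $12R^3g$, and then Lemma 3.2. This order of choices is possible because $R$ depends on $c$ alone. By starting with a constant number of disjoint copies of the instance, and multiplying $k$ accordingly, we may assume that $N$ is sufficiently large.

The resulting sparse system has cover number either at most $qk$ or greater than $6R^3g\,qk$. Construct $C$ by (3.2) and put $l=2qk$. Theorem 4.3 gives the two alternatives. □

**Corollary 4.5** *Given the table of $C$, deciding whether $h^\pm(C)\le l$ is NP-complete. Unless P = NP, none of the following numbers can be approximated within a constant factor in time $2^{O(n)}$:*

(i) *the numbers $h^\pm(C)$ and $h^{(c)}(C)$, and the widths in Remark (iii) of section 2;*

(ii) *the least number of hyperplanes whose union meets $W_n$ exactly in $C$.*

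**Proof.** For membership in NP, note that $h^\pm(C)\le2^{n+1}$ by Lemma 2.4, and that hidden weights may be taken to be integers bounded by $n!$. Part (i) is immediate from Theorem 4.4. For the sets (3.2), the number in (ii) lies between $h^\pm(C)/2$ and $\tau$, by Lemma 2.4 and Proposition 3.6. □

## 5 Two Hyperplanes and Unrestricted Weights

We now turn to $h(C)$ itself. Linear programming decides $h(C)\le1$ in time $2^{O(n)}$. The $2^{O(n^2)}$ binary units can be listed in time $2^{O(n^2)}$, so $h(C)\le2$ can be decided in that time as well. We show that a substantially faster method would give one for 3-SAT.

For point sets in $\mathbb R^d$, a related lower bound is due to Giannopoulos, Knauer and Rote [5], who also store many choices in each dimension. Here we must in addition classify every vertex of a cube without knowing a satisfying assignment.

Call a subset $P$ of $V\subseteq W_r$ a *wedge in $V$* if $P=\{z\in V:L_1(z)\le0,\ L_2(z)\le0\}$ for two affine functions $L_1,L_2$.

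**Lemma 5.1** *Let $V$ be a section, $P\subseteq V$, and $C=P\times\{00,11\}$. The following are equivalent:*

(i) *$P$ is a wedge in $V$;*

(ii) *$h(C)\le2$;*

(iii) *$C$ is computed by a circuit of at most two threshold gates, counting the output gate, which may also read the inputs.*

**Proof.** Assume (i). Let $E$ be an affine function whose zero set in the cube is $V\times\{00,11\}$. For large $\kappa$, the set $C$ is given by $L_1+\kappa E\le0$ and $L_2-\kappa E\le0$. This implies (ii) and (iii).

Either of (ii) and (iii) gives $C=K_0\cup(K_1\cap K_2)$, where each $K_i$ is the intersection of the cube with a half-space. If $K_0$ contained points $(z,00)$ and $(z',11)$, it would contain $(z,01)$ or $(z',10)$, since the two pairs have the same sum. Neither of these lies in $C$. So $K_0$ misses one of the two copies of $P$, and restricting to that copy gives (i). □

Let a formula with $M\ge2$ clauses of three literals be given. Replace each variable by three copies, in classes $0,1,2$. Let the three literals of a clause use the three different classes, and join the copies of a variable by a cycle of implications. Replace each implication by two clauses, adding a variable of the missing class once with each sign. There are now $O(M)$ clauses, each with exactly one literal from each class.

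Choose $d=\Theta(\sqrt{M\log M})$ sufficiently large. Then the list of clauses fits into a table of $d$ rows of $d$ bits, with no clause split between rows. Divide each class into $d$ groups of at most $d$ variables. A *code* for a group of class $i$ is a number $2^{id}k$ with $0\le k<2^d$. Its binary digits assign values to the variables of the group. Thus a sum of three codes from different classes displays all three assignments.

Introduce an indeterminate $U_a$ for each group $a$, and put
$$G=2^d,\qquad H=2^{4d+6},\qquad D=4d+9,$$
$$\Omega=\{\pm2^j:0\le j\le D\}\cup\{\pm U_a: a\text{ a group}\}.$$
For an integer $t$ with $|t|<2^D$ let $k(t)=\lfloor t/(16G)+\frac12\rfloor$. The following pairs $(f,g)$ are called *comparisons*:

(a) $(H,\,U_a)$, for every group $a$;

(b) $(U_a-t,\,G)$, unless $k(t)$ is a code for $a$ and $|t-16G\,k(t)|\le2G$;

(c) $(U_a+U_{a'}+U_{a''}-t,\,G)$, if $0\le k(t)<2^{3d}$ and the digits of $k(t)$ falsify a clause with variables in the groups $a,a',a''$.

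Using the binary digits of $|t|$, we write each $f$ as $\sum_{\omega\in\Omega}y_\omega\,\omega$ with $y_\omega\in\{0,1\}$. For a real vector $u=(u_a)$, the values $f(u)$ and $g(u)$ are obtained by substituting $u_a$ for $U_a$.

**Lemma 5.2**

(i) *If the formula is satisfiable, there is a vector $u$ with all $|u_a|<H/4$ and with $|f(u)|>2G$ in all comparisons (b) and (c). Moreover, the $u_a$ together with 1 can be taken linearly independent over $\mathbb Q$.*

(ii) *If some $u$ satisfies $|f(u)|>|g(u)|-G/2$ in all comparisons, the formula is satisfiable.*

**Proof.** (i) Let $k_a$ be the codes of a satisfying assignment, and put $u_a=16G\,k_a$. If $|u_a-t|\le2G$, then $k(t)=k_a$, and $t$ gives no comparison (b) for $a$. In the same way, an integer within $2G$ of $u_a+u_{a'}+u_{a''}$ gives no comparison (c) for these groups. The required inequalities are strict, so they survive a small generic perturbation.

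(ii) By (a), $|u_a|<2H$. An integer nearest to $u_a$ cannot give a comparison (b). So $|u_a-16G\,k_a|\le2G+\frac12$ for some code $k_a$.

Consider a clause with groups $a,a',a''$, and let $t$ be an integer nearest to $u_a+u_{a'}+u_{a''}$. It is within $6G+2<8G$ of $16G(k_a+k_{a'}+k_{a''})$, so $k(t)=k_a+k_{a'}+k_{a''}$. Since $t$ cannot give a comparison (c), the codes satisfy the clause. □

We now describe a set $V$ in a cube of dimension $O(d)$. We use $O(d)$ conditions, each of the form $E=0$ or $E\in\{0,1\}$ with $E$ affine. An inequality between two 0/1-valued affine expressions is such a condition.

*Control bits.* We take $d$ bits with sum 1, which select a row of the clause table. The $d$ bits of this row are linear functions of them. A Boolean circuit reads this row and $O(d)$ further bits. These specify a type (a), (b) or (c), a group or a clause within the row, the integer $t$, and a *mode* $\nu\in\{0,1\}$. The circuit checks, independently of $\nu$, that the data describe a comparison $(f,g)$, and it computes the bits $y_\omega$ of $f$.

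This needs a constant number of decoders, selections and arithmetic comparisons on $O(d)$ bits, so $O(d)$ NAND gates suffice. A gate with inputs $z_1,z_2$ and output $z_3$ is described by $z_1+z_2+2z_3-2\in\{0,1\}$. We require the check to succeed.

*Signal bits and flags.* For each $\omega\in\Omega$ there is a signal bit $o_\omega$ of *weight* $\omega$. There are also two flags $s,\bar s$. We require
$$o_\omega\le y_\omega,\qquad o_\omega\le s,\qquad y_\omega-o_\omega\le\bar s,\qquad 0\le s+\bar s-1\le\nu .$$
In mode 0 this means $\bar s=1-s$ and $o_\omega=s\,y_\omega$. In mode 1 one may take $s=\bar s=1$, and then any $o\le y$ is allowed. A second set of bits $o'_\omega,s',\bar s'$ obeys the same conditions, but $o'_\omega$ has weight $-\omega$.

*Reference bits.* For each $\omega\in\Omega$ there are 16 reference bits of weight $\omega$. Each is required to be at most an enabling bit computed by the circuit. In mode 1 all are enabled. In mode 0 exactly two are enabled, one of weight $g$ and one of weight $-g$.

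For $z\in V$ let $\Phi(z)$ be the formal sum of the weights of the signal and reference bits equal to 1. Put
$$P=\{z\in V:\nu=1,\ \Phi(z)=0\}\ \cup\ \{z\in V:\nu=0,\ s=s'\}.$$
Mode 1 will force the coefficients of a separating hyperplane to be nearly proportional to the weights. Mode 0 contains one XOR-problem for each comparison.

**Proposition 5.3** *The set $P$ is a wedge in $V$ if and only if the formula is satisfiable.*

**Proof.** Suppose the formula is satisfiable, and take $u$ from Lemma 5.2 (i). Substituting $u$ turns $\Phi$ into a linear function $\Phi_u$ of $z$. Let $w$ be 0 in mode 1. In mode 0 let it be $H/2$ for type (a) and $G$ for types (b) and (c). After adding a constant number of gates, $w$ is a linear function of the control bits. We claim that $P$ is given in $V$ by $-w\le\Phi_u\le w$.

In mode 1 this follows from linear independence over $\mathbb Q$. In mode 0 we have $\Phi_u=(s-s')f(u)+j\,g(u)$ with $j\in\{0,\pm1\}$, and
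$$|g(u)|\le w<|f(u)|-|g(u)| .$$
This proves the claim.

Conversely, let $P$ be the wedge given by $L_1$ and $L_2$. We use the following observation.

(∗) If $z_{00},z_{11}\in P$ and $z_{10},z_{01}\in V\setminus P$ satisfy $z_{00}+z_{11}=z_{10}+z_{01}$, then $L_1$ is positive at $z_{10}$ or at $z_{01}$.

Indeed, otherwise $L_2$ would be positive at both points, although its values there have a nonpositive sum.

Let $a_i$ be the coefficient of bit $i$ in $L_1$. Match the reference bits of weights $1$ and $-1$ into 16 pairs. Let $(i,j)$ be a pair, and let $z\in P$ be a point of mode 1 with $z_i=z_j=0$. Switching on one of the two bits leaves $P$, and switching on both does not. So (∗) gives
$$-\max(a_i,a_j)<L_1(z)\le0 .$$
Choose the pair for which this maximum is least, and scale $L_1$ so that it equals 1. Then
$$-1<L_1(z)\le0\tag{5.1}$$
for all $z\in P$ of mode 1 that vanish on this pair.

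Call the other reference bits *ordinary*, and also all signal bits that equal 1 somewhere in $V$. Let $I$ be a set of ordinary bits that contains at most one signal bit and has weights summing to 0. For suitable control bits in mode 1 we can switch on either exactly the signal and reference bits in $I$, or none. So (5.1) gives
$$\Big|\sum_{i\in I}a_i\Big|<1 .\tag{5.2}$$
By (5.1), the four flags also have coefficients of absolute value less than 1. For in mode 1 we can switch $s$ or $s'$ alone when $o=o'=0$, and $\bar s$ or $\bar s'$ alone when $o=o'=y$.

For $\omega=2^j$ or $\omega=U_a$, let $A_\omega$ be the coefficient of one ordinary reference bit of weight $\omega$. By (5.2), every ordinary bit of weight $-\omega$ has a coefficient within 1 of $-A_\omega$. Consequently every ordinary bit of weight $\omega$ has a coefficient within 2 of $A_\omega$. Applying (5.2) to the weights $2^{j+1},-2^j,-2^j$ gives
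$$|A_{2^{j+1}}-2A_{2^j}|<3 .$$
Put $\mu=2^{-D}A_{2^D}$. Downward induction yields $|A_{2^j}-\mu2^j|\le3$ for all $j$. So every ordinary bit of numerical weight $\omega$ has a coefficient within 5 of $\mu\omega$.

Each of the 15 ordinary pairs contains a bit with coefficient at least 1. Eight of these bits have the same weight $\epsilon=\pm1$. By (5.2), a reference bit of weight $-8\epsilon$ has a coefficient below $-7$. Hence $|\mu|>1/4$. Put $u_a=A_{U_a}/\mu$. Now every ordinary bit of weight $\omega$ has a coefficient within 5 of $\mu\,\omega(u)$.

Finally fix a comparison $(f,g)$ and corresponding control bits in mode 0. Let $z_{ss'}$ be the four points with all reference bits equal to 0. They satisfy the hypothesis of (∗). Each of $z_{10},z_{01}$ differs from $z_{00}$ in two flags and in signal bits of total weight $\pm f$. Therefore
$$L_1(z_{00})+|\mu|\,|f(u)|+5|\Omega|+2>0 .$$
Switching on either enabled reference bit in $z_{00}$ gives a point of $P$, so
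$$L_1(z_{00})+|\mu|\,|g(u)|-5\le0 .$$
Together these give $|f(u)|>|g(u)|-4(5|\Omega|+7)$. Since $|\Omega|=O(d)$ and $G=2^d$, Lemma 5.2 (ii) applies. □

**Theorem 5.4** *From a 3-CNF formula with $M\geq2$ clauses one can compute in time $2^{O(n)}$ the table of a set $C\subseteq W_n$, where $n=O(\sqrt{M\log M})$, such that the formula is satisfiable if and only if $h(C)\le2$.*

*Consequently, for $0<\varepsilon\le1$, an algorithm deciding $h(C)\le2$ in time $2^{O(n^{2-\varepsilon})}$ would decide 3-SAT in time*
$$2^{O((M\log M)^{1-\varepsilon/2})}.$$
*The same holds for computing the least number of gates of a threshold circuit for $C$, with unrestricted depth and weights.*

**Proof.** Replace each condition $E\in\{0,1\}$ by the equation $E=z$ with a new bit $z$. This maps $V$ onto a section in a cube of dimension $O(d)$. The map and its inverse are affine, so wedges correspond to wedges. Now apply Proposition 5.3 and Lemma 5.1. Membership in $C$ can be tested in time polynomial in $n$. □

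**Remark:** Theorem 5.4 is an unconditional reduction and does not rest on the exponential time hypothesis, whose recent refutation is discussed in [4]. The running time quoted there for formulas of length $L$ is $2^{O(L/\sqrt{\log L})}$. A test for $h(C)\le2$ in time polynomial in the size of the table would give the far smaller bound $2^{O(\sqrt{M\log M})}$.

## 6 Conclusions

The difficulty suspected in [19] is present even when the whole classification problem is written out. For a voting output unit, or any polynomial bound on the output weights, the least number of hidden units cannot be estimated within a constant factor in polynomial time unless P = NP. Sigmoidal transfer functions do not change this. For unrestricted weights, linear separability can be tested efficiently. But already for two hyperplanes the exponent $n^2$ of exhaustive search cannot be replaced by $n^{2-\varepsilon}$, unless 3-SAT can be decided in time $2^{O(M^{1-\delta})}$ for some $\delta>0$.

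We have not proved that $h(C)$ is NP-hard for unrestricted output weights. Extending Theorem 4.3 to that case meets an obstacle of the kind described in [14]. Applied to a system of singletons, the extension would produce in time $2^{O(n)}$ a set with $h(C)\ge2^{\Omega(n)}$. We know of no such construction; the explicit lower bound of Kane and Williams [15] is of order $n^{3/2}$, up to logarithmic factors.

Two further questions remain. The hyperplanes of Proposition 3.6 have weights exponential in $n$, and one may ask whether Theorem 4.4 persists when the hidden weights are polynomially bounded too. One may also ask whether the number of hidden units can be approximated in polynomial time within a factor polynomial in $n$.
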